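# Minimizing the Age of Information over the Gaussian Uplink: When Does NOMA Help, and by How Much?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average Age of Information (AoI) of $N$ users on a static Gaussian uplink when all codes are allowed. Updates are long, of equal size and generated at will. There is no feedback, and the power limit holds in every channel use. For arbitrary powers, we describe the region of achievable ages by a linear program, up to a factor that tends to one as the smallest age grows. For equal powers, we compare Non-Orthogonal Multiple Access (NOMA) with Orthogonal Multiple Access (OMA). As $N\to\infty$ at fixed power, a water-filling formula gives the minimum age with a vanishing additive error. In the same limit, NOMA is worth exactly a power factor $2/\sqrt e$ (0.84 dB) over the best division of time and frequency, although both reach the same sum rate. Finally, for $N\ge4$, round-robin time division is optimal if and only if superposing two users multiplies the sum rate by at most $1+1/N$.

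## I. Introduction

The AoI measures how old a monitor's latest knowledge of a source is [2]. Maatouk, Assaad and Ephremides [1] asked whether NOMA reduces it. They compared two fixed schemes for two users with exponential service times, and found that the more spectrally efficient one can have the larger age. This leaves open whether the loss comes from the channel or from the scheme, and what the best possible scheme achieves.

Later work has mostly optimized within a chosen class of transmissions. Examples are adaptive NOMA/OMA in slots [3], grant-free NOMA [4], version age under power constraints [5], and time and frequency division [6], [7]. For one-slot packets, there are factor-two guarantees under general interference [8] and fluid-limit optimality results for one user per slot [9]. The closest converse results are those of Feng and Yang [10] and Feng, Gong and Zhang [11], for noiseless MIMO broadcast with linear precoding. The latter express the optimum as the minimum cycle mean of a graph of joint user states, which grows exponentially with the number of users.

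We replace the exponential service model of [1] by the Gaussian channel itself and optimize over all codes for long updates. In the model of Section II, we prove the following.

- **Arbitrary powers.** A linear program gives the age region within a factor $1+O(m^{-1/7})$ wherever all ages are at least $m$, uniformly in $N$ and the powers (Theorem 1).
- **Equal powers $P$.** A closed form gives the minimum age within $O(1/\ln N)$ at fixed $P$, while the age itself is of order $N/\ln N$ (Theorem 2).
- **Gain of NOMA.** For equal fixed powers and $N\to\infty$, the gain over all orthogonal schedules is a power factor $2/\sqrt e$ (Theorem 3). This complements [1]: NOMA can lower the age with no gain in spectral efficiency.
- **Optimality of time division.** For equal powers and $N\ge4$, we find the exact threshold (Theorem 4). For $N=2,3$ we only bracket it.

The mechanism is that Successive Interference Cancellation (SIC) creates fast and slow layers, and a user gains by alternating between them. Variable service times are known to help the age in certain queues [12]. Our use of interference levels follows Tse and Hanly [13].

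Section II sets up the model, Section III proves the theorems, Section IV evaluates them, and Section V concludes.

## II. System Model

The receiver observes the sum of $N$ complex inputs and independent $\mathcal{CN}(0,1)$ noise. In every channel use, the input of user $i$ has second moment at most $P_i>0$. There is no feedback or cooperation. Write $P(\mathcal K)=\sum_{i\in\mathcal K}P_i$, and similarly $r(\mathcal K)$. The capacity region is [14]

$$\mathcal C=\{r\ge0:\ r(\mathcal K)\le\ln(1+P(\mathcal K))\ \text{ for every set of users }\mathcal K\}.$$

Updates are independent uniform messages of nominal size $B$ nats. The unit of time is $B$ channel uses. A *timetable*, fixed in advance, lists the updates of each user, finitely many in any bounded interval. Update $p$ is generated at time $g_p$ and must be decoded at time $d_p$. Its *window* is $[g_p,d_p)$ and its *length* is $S_p=d_p-g_p$. An input may depend on all updates that its user has generated so far.

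A timetable is *achievable* if, for every finite horizon and every $\eta>0$, there are codes with updates of $(1-\eta)B$ nats whose error probability over that horizon vanishes as $B\to\infty$.

The age of user $i$ is $\Delta_i(t)=t-\max g_p$, where the maximum runs over its updates with $d_p\le t$ and is zero if there are none. Its average age is

$$\overline\Delta_i=\limsup_{H\to\infty}\frac1H\int_0^H\Delta_i(t)\,dt.$$

The *age region* $\mathcal A$ is the closure of the set of vectors that dominate the average ages of some achievable timetable. We write $\Delta^*$ for the minimum of $\frac1N\sum_i v_i$ over $v\in\mathcal A$. Unless stated otherwise, constants in $O(\cdot)$ are absolute.

## III. Theoretical Analysis

### A. From Codes to Schedules

A *schedule* is a timetable in which each user's windows are disjoint, together with piecewise constant rates $r(t)\in\mathcal C$ that deliver one unit of data in each window. A *frame schedule* repeats with period $H$ a finite schedule contained in $[0,H]$. For a set $F$ of updates, let $\mathcal K_F(t)$ be the set of users with a window from $F$ containing $t$.

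The next lemma is a Gaussian counterpart of the packet-window theorem and normal form of [11]. Related constraints appear in completion-time problems [15].

**Lemma 1.** *Every schedule is achievable. In every achievable timetable, each finite set $F$ of updates satisfies*

$$|F|\le\int\ln\big(1+P(\mathcal K_F(t))\big)\,dt.\tag{1}$$

*Frame schedules suffice to generate $\mathcal A$.*

*Proof.* To achieve a schedule, split each update among the intervals of constant rate and use a multiple-access code on each. Gaussian codebooks of slightly reduced variance meet the power limit.

For (1), cut time at the window endpoints of $F$ and reveal all other updates to the receiver. Expand the mutual information between $F$ and the outputs by the chain rule over the resulting intervals. In each term, Fano's inequality lets us condition on the updates of $F$ that are already due, at a cost $o(B)$. Given these and the revealed updates, the inputs outside $\mathcal K_F(t)$ are known and the others are independent. The Gaussian entropy bound therefore limits the term to $\ln(1+P(\mathcal K_F(t)))$ per channel use, plus $o(B)$. A final use of Fano's inequality and $\eta\to0$ give (1).

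Now take an achievable timetable with finite ages, and keep the updates due by time $H$ that lower an age. On each interval between window endpoints, the contribution to (1) is a polymatroid rank function of $F$. The polymatroid of a sum of rank functions is the Minkowski sum of their polymatroids [16, Ch. 44]. Hence there are rates in $\mathcal C$ that serve each update within its window.

Each user's updates have the same order by generation time and by deadline, so its rate can serve them one at a time in that order. Shrinking each window to its service period makes the windows disjoint and raises no age. Finally, repeat the result with period $H$. This adds at most $\Delta_i(H)$ to the age before the first delivery in each period. Since $\Delta_i(H)^2/2\le\int_0^H\Delta_i$, the effect on the average vanishes as $H\to\infty$. ∎

In a schedule of period $H$, let $p^+$ be the next update of the same user. We call $(p,p^+)$ a *link*. Its peak age is $A_p=d_{p^+}-g_p\ge S_p+S_{p^+}$. Summing over the updates of user $i$ in one period gives

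$$\sum(A_p-S_p)=H,\qquad \sum(A_p^2-S_p^2)=2H\overline\Delta_i.\tag{2}$$

Summing over all users, we get for every $\lambda$

$$2H\Big(\sum_i\overline\Delta_i-N\lambda\Big)=\sum_p\big[(A_p-\lambda)^2-(S_p-\lambda)^2\big]\ \ge\ -\sum_p(\lambda-S_p)_+^2.\tag{3}$$

### B. NOMA with Arbitrary Powers

A *pattern* is a triple $(x,y,T)$ of positive numbers with $x+y\le T$. A user follows it by alternating windows of lengths $x$ and $y$ whose midpoints are $T/2$ apart. Both peak ages equal $A=(T+x+y)/2$, so its average age is

$$D(x,y,T)=\frac{2A^2-x^2-y^2}{2T}=\frac T4+\frac{x+y}2-\frac{(x-y)^2}{4T}.$$

Let $\psi(z)=\ln z-1+1/z$. Define $\mathcal A^\circ$ as the closure of the set of vectors $v$ for which there are bounded random patterns $(x_i,y_i,T_i)$ with $v_i\ge\mathbb E D(x_i,y_i,T_i)$ and

$$\sum_{i=1}^N\mathbb E\left[\frac{(1-P_ix_i/z)_++(1-P_iy_i/z)_+}{T_i}\right]\le\psi(z)\quad\text{for all }z\ge1.\tag{4}$$

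These conditions are linear in the $N$ laws and involve no joint state.

**Theorem 1.** *For all $N$ and all powers, $\mathcal A\subseteq\mathcal A^\circ$. Conversely, there is an absolute constant $C$ such that, for $v\in\mathcal A^\circ$ and $0<\delta\le1/4$,*

$$\big((1+C\delta)v_i+C\delta^{-6}\big)_{i\le N}\in\mathcal A.$$

*In particular, if $m=\min_i v_i\ge4^7$, then $(1+2Cm^{-1/7})v\in\mathcal A$.*

*Proof.* **Converse.** Take a frame schedule. For each link of user $i$, form the pattern $(S_p,\,S_{p^+},\,2A_p-S_p-S_{p^+})$ and give it probability $T/(2H)$. By (2), these probabilities sum to one and $\mathbb ED=\overline\Delta_i$.

Write $P_p$ for the power of the owner of $p$. The left side of (4) equals $H^{-1}\sum_p(1-P_pS_p/z)_+$. Apply (1) to $F=\{p:P_pS_p<z\}$, and put $U(t)=P(\mathcal K_F(t))$. Then

$$\sum_{p\in F}\Big(1-\frac{P_pS_p}z\Big)\le\int_0^H\Big[\ln(1+U)-\frac Uz\Big]dt\le H\psi(z).$$

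**Achievability.** We first round the patterns to finitely many types, and then stagger the users of each type. Put $q=1+\delta$ and $M=25\delta^{-6}$. Round as follows:

- $P'$ is the largest integer power of $q$ not exceeding the user's power.
- $T'$ is the smallest integer power of $q$ that is at least $(1+10\delta)T+M$.
- $x'$ and $y'$ are the smallest multiples of $\delta T'$ that are at least $q^2x$ and $q^2y$.

Since $q^2\le(1-2\delta)(1+10\delta)$, the triple $(x',y',T')$ is a pattern. Each coordinate grows by $O(\delta T+M)$. On the cone of patterns, $D$ has partial derivatives bounded by one and $D\ge T/4$. Hence rounding raises $D$ by $O(\delta D+M)$.

Call $\theta=(P',x',y',T')$ the type, and let $\bar n_\theta$ be the expected number of users of type $\theta$. The type probabilities form a fractional assignment of users to types with capacities $\lceil\bar n_\theta\rceil$. Bipartite assignment polytopes are integral, so this is a mixture of integral assignments with the same capacities. By time sharing over long epochs, it suffices to show that each such assignment is feasible.

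Let the $n\le\bar n_\theta+1$ users of type $\theta$ follow its pattern with offsets $T'/n$ apart, at rates $1/x'$ and $1/y'$. At any time, at most $\bar n_\theta x'/T'+2$ of them are in a window of the first kind, and likewise for the second. We claim that at all times

$$\sum_i(r_i-P_i'/z)_+\le\psi(z)\quad\text{for all }z\ge1.\tag{5}$$

Taking $z=1+P'(\mathcal K)$ in (5) gives $r(\mathcal K)\le\ln(1+P'(\mathcal K))$, so the claim implies $r\in\mathcal C$.

Condition (4) at $z=1$ forces $P_ix_i\ge1$ and $P_iy_i\ge1$ almost surely. Also $P'x'\ge qPx$ and $P'y'\ge qPy$. Thus the left side of (5) is zero for $z\le q$.

For $z>q$, the terms proportional to $\bar n_\theta$ contribute at most $\psi(z/q)/q$, by (4) and $T'\ge qT$. Using $\ln z\ge\ln q\ge0.8\delta$, the remaining slack is

$$\psi(z)-\frac{\psi(z/q)}q=\frac{\delta\ln z-(\delta-\ln q)}q\ge0.3\,\delta\ln z.$$

It remains to bound the two extra windows of each kind in each type. For a given $T'$ there are at most $\delta^{-2}$ pairs $(x',y')$. For each pair, at most $\ln z/\ln q$ powers satisfy $q\le P'x'<z$, and likewise for $y'$. Every rate is at most $1/(\delta T')$, and the sum of $1/T'$ over the grid is at most $q/(\delta M)$. The extra windows therefore contribute at most

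$$4\delta^{-2}\cdot\frac{\ln z}{\ln q}\cdot\frac q{\delta^2M}\le0.25\,\delta\ln z.$$

This proves (5). The last statement follows with $\delta=m^{-1/7}$. ∎

When many users share a fixed total power, as in many-access models [17], all ages grow and the program is asymptotically exact. It can have a closed-form solution.

**Corollary 1.** *Let every user have power $P=\Gamma/N$, with $0<\Gamma\le1$ fixed. Then*

$$\lim_{N\to\infty}P\Delta^*=\frac{(1+\Gamma)\ln(1+\Gamma)}\Gamma+\frac{2+\Gamma}4.$$

*Proof.* Average the laws over users and multiply all times by $P$. By Theorem 1, the limit is the least $\mathbb ED$ subject to

$$\Gamma\,\mathbb E\big[((1-x/z)_++(1-y/z)_+)/T\big]\le\psi(z)\quad\text{for all }z\ge1.$$

Put $K=1+\Gamma$. Let $x$ have density $(x+K/x)/(\Gamma x)$ on $[1,\sqrt K]$, and set $y=K/x$ and $T=x+y$. The constraint's left side becomes $\int_1^K(1-u/z)_+\,du/u$. So this law is feasible and tight for $z\le K$. Direct integration gives the stated value of $\mathbb ED$.

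To prove optimality, put $\lambda=1+K/2+\ln K$, which is at most $2\sqrt K$. Define

$$c(u)=\lambda u-u^2/2-2K\ln u+K\ln K-K\quad\text{on }[1,K],$$

and $c=0$ beyond $K$. Since $K\le2$, this function is continuous, convex and nonincreasing. It is thus a nonnegative combination of the functions $(1-u/z)_+$ with $z\le K$. Our law therefore maximizes $\mathbb E[(c(x)+c(y))/T]$ among feasible laws. It suffices to show that $T(D-\lambda)+c(x)+c(y)\ge0$ for $x,y\ge1$, with equality on our support.

Since $A\ge x+y$, we have

$$T(D-\lambda)\ge Q(x,y):=(x+y-\lambda)_+^2-\tfrac12(x-\lambda)^2-\tfrac12(y-\lambda)^2.$$

The function $Q$ increases in each variable, so we may assume $x,y\le K$. Where $x+y<\lambda$, the derivative of $Q+c(x)+c(y)$ in $x$ is $2\lambda-2x-2K/x\le0$, and likewise in $y$. So we may also assume $x+y\ge\lambda$. There the sum equals $2[xy-K-K\ln(xy/K)]\ge0$. All these inequalities are equalities on our support. ∎

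### C. NOMA with Equal Powers

From now on $P_i=P$. Put

$$s_j=\ln(1+jP),\qquad\rho_j=s_j-s_{j-1},\qquad\tau_j=1/\rho_j.$$

Thus $\rho_j$ is the rate of the $j$th SIC layer, and $j-1+1/P\le\tau_j\le j+1/P$. Let $k$ minimize $(N+j)/s_j$ over $1\le j\le N$, and let $\lambda$ be the minimum. Then $k$ maximizes $\lambda s_j-j$. So $\lambda$ is a water level: $\tau_j\le\lambda$ for $j\le k$, and $\tau_j\ge\lambda$ for $k<j\le N$. Define

$$W=\frac1{2N}\Big[\frac{(N+k)^2}{s_k}-\sum_{j\le k}\tau_j\Big]=\lambda-\frac1{2N}\sum_{j\le k}\rho_j(\lambda-\tau_j)^2.$$

**Theorem 2.** *For equal powers, all $N$ and all $P>0$,*

$$W\le\Delta^*\le W+O\Big(\frac1{\ln(1+NP)}+\frac1{NP^2}\Big).$$

*If $k=1$, then $\Delta^*=W=(N/2+1)/s_1$, the age of round robin.*

*Proof.* **Converse.** Take a frame schedule and $0<x\le\lambda$. Apply (1) to $F=\{p:S_p<x\}$. Since $\sum_FS_p=\int|\mathcal K_F|$,

$$\sum_p(x-S_p)_+\le H\max_{0\le j\le N}(xs_j-j)=H\sum_{j\le k}\rho_j(x-\tau_j)_+.$$

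Integrating over $x\in[0,\lambda]$ and using (3) gives $\Delta^*\ge W$. Round robin attains $W$ when $k=1$.

**Achievability.** Letting all users send continuously at rate $s_N/N$ gives age $3N/(2s_N)$. This proves the upper bound when $N$ or $NP$ is below any given absolute constant. So assume that both are large and that $k\ge2$. Write $s=s_k$. From $k-1\le\tau_k\le\lambda\le2N/s_N$ we get

$$k\le2\lambda\le4N/s_N,\qquad s\ge s_N/2\ge24.$$

We fill the layers with updates first and assign them to users afterwards.

*Step 1: streams.* Split the first $k$ layers into $G=\lceil\sqrt k\rceil$ blocks, with block $\beta$ containing those in $((\beta-1)^2,\beta^2]$. Let block $\beta$ have $n_\beta$ layers and total rate $\nu_\beta$. It starts an update at every integer multiple of $1/\nu_\beta$, with length $\sigma_\beta=n_\beta/\nu_\beta\le\lambda$ and constant rate.

Exactly $n_\beta$ of its updates are open at any time. The resulting rate vector is an average of SIC corner points. It lies in $\mathcal C$ provided that the open updates belong to distinct users.

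Call a block *slow* if $\sigma_\beta>\lambda/3$. The slow blocks have total rate $\nu_{\rm sl}\le3k/\lambda\le6$. Call *fast* the shortest initial run of blocks with total rate at least 6. No fast block is slow, because $s-\nu_{\rm sl}\ge6$. The last fast block satisfies $\ln(1+(\beta-1)^2P)<6$, so all fast lengths are at most some $\sigma=O(1+1/P)$.

*Step 2: links of slow updates.* Give each slow update a fast predecessor and a fast successor, so that both links have peak age in $[\lambda+\sigma,\lambda+\sigma+G]$. We require the predecessors to be distinct, and likewise the successors.

This is possible by Hall's theorem for locally finite bipartite graphs. Indeed, let there be $G_1$ slow and $G_2$ fast blocks. An interval of length $x$ contains at most $6x+G_1$ slow deadlines. An interval of length $x+G$ contains at least $6(x+G)-G_2\ge6x+G_1$ fast generation times. Hall's condition follows by splitting a union of target intervals into components. Successors are treated symmetrically. Linked windows are disjoint, since their lengths sum to at most $\lambda+\sigma$.

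*Step 3: remaining links.* Put $\nu=s-2\nu_{\rm sl}\ge s/2$. List in order the generation times $x_l$ of updates without a successor and the deadlines $y_l$ of updates without a predecessor. Index them so that $x_0,y_0\le0<x_1,y_1$. Each list has $\nu x+O(G)$ points in any interval of length $x$. Hence both $x_l$ and $y_l$ equal $(l+O(G))/\nu$.

Say that a link *covers* 0 if $g_p\le0<d_{p^+}$. The number of links from Step 2 that cover 0 is $c_0=2\nu_{\rm sl}\lambda+O(G+\sigma)$. As $N+k=s\lambda$,

$$c:=N+k-c_0=\nu\lambda+O(G+\sigma).$$

Link the update generated at $x_l$ to the update due at $y_{l+c}$. These links have peak age $\lambda+O((G+\sigma)/s)$. Relative to $\lambda\ge N/s$, the error is $O(N^{-1/2}+1/(NP))$. So $c>0$ and these peak ages are at least $2\lambda/3$. Neither end of such a link is slow, so its two windows are disjoint.

The links now partition all updates into doubly infinite chains of disjoint windows. Exactly $N+k$ links cover 0. Each chain supplies one of them, and one more if it has a window open at 0. Since $k$ windows are open, there are exactly $N$ chains. Assign one to each user.

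*Step 4: the age.* Repeat a long piece of this schedule and apply the identity in (3). Per unit time, the terms $(A_p-\lambda)^2$ total $O((G+\sigma)^2)=O(k+P^{-2})$. Since $\sigma_\beta$ is the $\rho$-weighted mean of the $\tau_j$ in its block, the terms $(S_p-\lambda)^2$ total

$$\sum_\beta\nu_\beta(\sigma_\beta-\lambda)^2=\sum_{j\le k}\rho_j(\tau_j-\lambda)^2-\sum_\beta\sum_{j\in\text{block }\beta}\rho_j(\tau_j-\sigma_\beta)^2.$$

Block 1 adds nothing to the double sum. Block $\beta\ge2$ adds at most $(2\beta-1)^3/(\beta-1)^2$, so the double sum is $O(k)$. Hence $\Delta^*-W=O((k+P^{-2})/N)$, and $k/N\le4/s_N$ completes the proof. ∎

### D. Comparison with OMA

Call a schedule *orthogonal* if at each time there are band shares $b_i\ge0$ with $\sum_i b_i\le1$ and $r_i\le b_i\ln(1+P/b_i)$. This includes time division, frequency division and their time-varying combinations. Equal shares among $j$ users give sum rate $s_j$, so NOMA has no advantage in sum rate. Let $\Delta_{\rm OMA}$ be the infimum of the per-user average age over periodic orthogonal schedules.

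**Theorem 3.** *For equal powers, fixed $P>0$ and $N\to\infty$,*

$$\frac N{2\Delta^*}=\ln\frac{NP}{\ln N}-\frac32+o(1),\qquad\frac N{2\Delta_{\rm OMA}}=\ln\frac{NP}{\ln N}-1-\ln2+o(1).$$

*Hence, for all large $N$, OMA at fixed power $P'$ is worse than optimal NOMA at power $P$ if $P'/P<2/\sqrt e$, and better if $P'/P>2/\sqrt e$.*

*Proof.* Write $s(u)=\ln(1+uP)$ for real $u>0$. For $a\in\{1/2,1\}$, the function $(aN+u)/s(u)$ is unimodal. Its minimizer solves $(u+1/P)s(u)=aN+u$, so it is asymptotic to $aN/\ln N$.

In particular, $k\sim N/\ln N$ and $\sum_{j\le k}\tau_j\sim k^2/2$. Therefore

$$\frac N{2W}=\frac{s_k}{1+(3/2+o(1))/\ln N}.$$

Theorem 2 now gives the first expansion.

Let $\kappa$ be the minimizer for $a=1/2$, and put $\lambda'=(N+\kappa)/s(\kappa)$. The derivative of $(\lambda's(u)-u)/\sqrt{s(u)}$ has the sign of

$$\lambda'-\frac1P\Big(2e^s-\frac{e^s-1}s\Big),\qquad s=s(u).$$

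This expression decreases in $s$, as its power series shows, and vanishes at $u=\kappa$. Consequently,

$$\frac{(\lambda's(u)-u)_+^2}{s(u)}\le\Phi:=\frac{N^2}{s(\kappa)}\quad\text{for all }u>0.$$

In an orthogonal schedule, let $1/u_p$ be the mean band share of update $p$ over its window. Then $\sum_pS_p/u_p\le H$. Concavity of $b\mapsto b\ln(1+P/b)$ gives $S_p\ge u_p/s(u_p)$. Hence

$$(\lambda'-S_p)_+^2\le\Phi/s(u_p)\le\Phi S_p/u_p.$$

By (3), $\Delta_{\rm OMA}\ge\lambda'-\Phi/(2N)=(N/2+\kappa)/s(\kappa)$.

Conversely, for an integer $j\le N$, let the users start in rotation every $1/s_j$ time units, each with band share $1/j$. This gives age $(N/2+j)/s_j$. Take $j=\lceil\kappa\rceil$. Since $\kappa\sim N/(2\ln N)$, both bounds give the second expansion. ∎

We finally consider OMA as in [1], where one user is served at a time. Let $\alpha=s_2/s_1$ be the spectral efficiency factor of a superposed pair.

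**Theorem 4.** *Assume equal powers. For $N\ge4$, round-robin time division attains $\Delta^*$ if and only if*

$$\alpha\le1+\frac1N,\qquad\text{that is,}\qquad(1+2P)^N\le(1+P)^{N+1}.$$

*For $N=2,3$, it attains $\Delta^*$ if $\alpha\le1+1/(N+1)$, and does not if $\alpha>1+1/N$.*

*Proof.* If $\alpha\le1+1/(N+1)$, we may take $k=1$ in Theorem 2. For the other claims, rescale time so that $s_1=1$. Put $n=N-1$ and $h(x)=(x-N)(x-N-1)$. By (2), the excess of a periodic schedule over round robin is

$$E:=2H\Big(\sum_i\overline\Delta_i-N\big(\tfrac N2+1\big)\Big)=\sum_p\big[h(A_p)-h(S_p)\big]+NnH.\tag{6}$$

**Necessity, for $N\ge2$.** Suppose $\alpha>1+1/N$, so that $\tau_2=N-\gamma$ with $\gamma>0$. Alternate the rounds $1,2,3,\dots,N$ and $2,1,3,\dots,N$ in unit slots, with period $2N$. User 1 is idle on $[1,N+1)$ and user 2 on $[N+1,2N+1)$. In the middle of each gap, let the idle user send an extra update on layer 2.

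Since $h(1)=Nn$, the unit updates cancel $NnH$ in (6). Links between unit updates have peak age $N$ or $N+1$ and contribute zero. Each extra update contributes

$$2h(N+1-\gamma/2)-h(N-\gamma)=-\gamma(2+\gamma/2).$$

Hence $E<0$.

**Sufficiency, for $N\ge4$.** Suppose $\alpha\le1+1/N$ and take a frame schedule. We represent it on a single machine, and then charge each negative term of (6) to the slack in the others.

*Step 1: an auxiliary machine.* By concavity, $s_j\le(n+j)/N$ for $j\ge1$. Define

$$a_p=(N-S_p)_+/n\in[0,1].$$

By (1), the sum of $a_p$ over any set of updates is at most the length of the union of their windows. Regard $p$ as a job of size $a_p$ on a unit-speed machine. Horn's theorem [18] states that preemptive earliest-deadline-first service meets all deadlines if, in each interval, the jobs with windows inside it have total size at most its length. Use this service, with fixed tie-breaking, in every frame. Let $J=H-\sum_pa_p$ be the idle time per frame.

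If $S_p\le N$, then $h(S_p)=Nna_p-n^2a_p(1-a_p)$. If $S_p>N$, then $h(A_p)\ge h(S_p)$, since $A_p\ge S_p+1$. Call a link *critical* if $N<A_p<N+1$. Let $f(x)=\{x\}(1-\{x\})$, where $\{x\}$ is the fractional part. Then (6) gives

$$E\ge NnJ+n^2\sum_pa_p(1-a_p)-\sum_{\text{critical}}f(A_p).\tag{7}$$

The function $f$ has period one and satisfies $f(x)\le\min\{|x|,1/4\}$. It is subadditive, because it is the least variance of an integer random variable with mean $x$.

*Step 2: charges.* Call $p$ *heavy* if $a_p\ge1/2$, and *light* otherwise. If a critical link has a light end, charge all of $f(A_p)$ to one such end.

If both ends are heavy, let $t_p$ denote the time at which the machine first works on $p$, and write

$$A_p=(t_p-g_p+a_p)+(d_{p^+}-t_{p^+})+(t_{p^+}-t_p-a_p).$$

The last term consists of idle time and of work on other users' jobs during $[t_p,t_{p^+})$. Using subadditivity, charge $f$ of the first term to $p$ and $f$ of the second to $p^+$. Charge $f$ of each part of the third to the corresponding job or to idle time.

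For a fixed user these intervals are disjoint. Idle time therefore receives at most $NJ\le NnJ$. By (7), it remains to show that a job $u$ of size $a$ receives at most $n^2a(1-a)$.

*Step 3: light jobs.* Put $y=na<n/2$. Job $u$ receives at most $y$ from the other users. Each of its two links has peak age at least $S_u+1\ge N+1-y$. Each thus charges at most $y(1-y)$ if $y\le1/2$, and at most $1/4$ in general.

The budget is $y(n-y)$, with $n\ge3$. For $y\le1/2$, the total charge is at most $3y-2y^2\le y(n-y)$. For $1/2\le y\le n/2$, it is at most $y+1/2$. This is within budget, since the concave function $y(n-1-y)$ is at least $3/4$ at both endpoints.

*Step 4: heavy jobs.* Put $\varepsilon=1-a\le1/2$. Then $S_u=1+n\varepsilon$ and $S_u-a=N\varepsilon$. With $\ell=t_u-g_u\in[0,N\varepsilon]$, the two links of $u$ charge at most

$$f(\ell-\varepsilon)+f(n\varepsilon-\ell)\le\min\{N\varepsilon,1/2\}.$$

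Let $m$ jobs start strictly between the start and the completion of $u$. Each has priority over $u$, so it is released after $t_u$, is due by $d_u$, and finishes before $u$. Its window lies inside that of $u$, so its size is at least $a$. Hence $ma\le N\varepsilon$.

Suppose the starting times of another user cut the work on $u$ into $j$ pieces. By the Cauchy–Schwarz inequality, that user charges at most

$$a-a^2/j\le a\varepsilon+(j-1)a^2/2.$$

All other users together therefore charge at most $na\varepsilon+ma^2/2\le(n+N/2)a\varepsilon$.

If $\varepsilon<1/(N+1)$, then $m=0$ and $N\varepsilon\le(N+1)a\varepsilon$. The total charge is at most $(2n+2)a\varepsilon\le n^2a\varepsilon$.

Otherwise $a\varepsilon\ge N/(N+1)^2$. Since $n^2-n-N/2\ge N$ for $N\ge4$, the budget left after the other users' charges is at least $N^2/(N+1)^2>1/2$. This covers the two links of $u$.

Thus $E\ge0$, and Lemma 1 completes the proof. ∎

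## IV. Numerical Results

The factor $\alpha$ decreases from 2 to 1 as $P$ grows. Theorem 4 therefore gives an SNR threshold, which rises by about 3 dB per user.

| Users $N$ | 4 | 6 | 8 | 10 |
|---|---|---|---|---|
| Round robin is optimal from (dB) | 11.1 | 17.8 | 24.0 | 30.1 |

The threshold $1+1/N$ fails for two users. Take $\alpha=3/2$, $s_1=1$ and period $4.8$. Give user 1 the windows $[0,1)$, $[1,2.8)$, $[2.8,3.8)$. Give user 2 the windows $[0.6,1.8)$, $[2,3.2)$, $[3.8,4.8)$. Layer 1 belongs to user 1 on $[0,1)\cup[1.8,2)\cup[2.8,3.8)$ and to user 2 otherwise. The other user takes layer 2 whenever it has an open window. The average age is $95/48$, while round robin and permanent equal-rate NOMA both give 2.

For $N=100$ and $P=1$, round robin gives age 73.6, and rotating equal-rate pairs gives 47.3. Rotation with 22 simultaneous users gives 22.96. Theorem 2 shows that no code goes below $W\approx22.19$. Most of the improvement here comes from serving many users at once, which frequency division can also do. By Theorem 3, the part that requires non-orthogonality is asymptotic to $(\ln2-\tfrac12)N/(2\ln^2N)$ at fixed $P$.

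## V. Conclusion

For long updates on a static Gaussian uplink without feedback, and with a power limit in every channel use, we have determined the age region asymptotically as the ages grow. With equal powers, NOMA is worth 0.84 dB over the best orthogonal schedule as $N\to\infty$ at fixed power. For $N\ge4$, it improves on round robin exactly when a superposed pair gains more than a fraction $1/N$ in sum rate. The exact thresholds for two and three users remain open, as do short updates, fading and random arrivals.
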